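\documentclass[english]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}

\begin{document}

\title{Monotone extensions into compact targets by least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Voisei's minimax criterion for
a compact convex dissipative set to contain a point monotonically
related to a given set. The proof minimizes a finite sum of squared
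violations and differentiates it along a segment. It uses no minimax,
separation, or fixed-point theorem, and no passage to a quotient space.
The same argument covers auxiliary topologies, Hausdorff or not, and
bounds the error in the minimax formula when the target is not
dissipative.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real vector spaces with a bilinear pairing
$\langle\cdot,\cdot\rangle$, which may be degenerate. The points
monotonically related to a set $G\subset X\times Y$ form the set
\[
G^{+}:=\{(x,y)\in X\times Y\mid\forall(u,v)\in G,\
\langle x-u,y-v\rangle\ge0\}.
\]
The monotone extension problem asks whether $G^{+}$ meets a prescribed
target $S\subset X\times Y$.

Debrunner and Flor \cite{DF} and Browder \cite{Br} treated monotone sets
$G$ and targets that are graphs of continuous maps. Voisei \cite{V}
allowed $G$ to be arbitrary. For a convex, dissipative, weakly compact
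target, the main theorem of that paper \cite[Theorem 8]{V} gives a
minimax formula, and with it a necessary and sufficient condition for
$G^{+}\cap S\neq\emptyset$. It is proved there by reduction to a general
minimax theorem.

The purpose of this note is to prove that result directly and in full.
Each point of $G$ imposes one constraint on $S$. If the constraints are
inconsistent, we select finitely many that are already inconsistent and
minimize the sum of their squared violations. The barycenter of the
selected points, weighted by the violations at the minimizer, is the
obstruction that the theorem asks for. Besides compactness, the
verification needs one algebraic identity and the derivative of
$t\mapsto\max\{t,0\}^{2}$.

Squared positive parts are a classical device. They were used for games
by Brown and von Neumann \cite{BN} and by Nikaid\^o \cite{N}, whose proof
of the minimax theorem was recently simplified by Calder \cite{C}. They
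also give the multiplier rule \cite{M} and Gordan's alternative
\cite{CHP}. Relating an extremal point to a convex combination of the
active data is familiar from Schoenberg's proof of Kirszbraun's theorem
\cite{S}. Our contribution is the observation that, for the quadratic
form of a dual system, one least-squares step replaces the whole chain of
reductions and cited results.

Section 3 discusses the earlier proof. The main result is Theorem
\ref{E}. Its proof also yields Theorem \ref{A}, which strengthens the
auxiliary-topology result \cite[Theorem 18]{V}, and Proposition \ref{D},
on non-dissipative targets. The results of \cite[Sections 6, 7]{V} on
graphs of nonlinear maps rest on fixed-point theorems and are not
reproved here.

\section{Preliminaries}

Put $Z:=X\times Y$. For $z=(x,y)$ and $w=(u,v)$ in $Z$ write
\[
c(z):=\langle x,y\rangle,\qquad
z\cdot w:=\langle x,v\rangle+\langle u,y\rangle .
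\]
The form ``$\cdot$'' is symmetric and bilinear, $c(tz)=t^{2}c(z)$, and
$c(z+w)=c(z)+z\cdot w+c(w)$. A set $A\subset Z$ is \emph{monotone} if
$c\ge0$ on $A-A$, and \emph{dissipative} if $c\le0$ on $A-A$.

The topology $\sigma(Z,A)$ is generated by the linear forms
$z\mapsto z\cdot a$, $a\in A$. For $B\subset Y$, the topology
$\sigma(X,B)$ is generated by the forms $\langle\cdot,y\rangle$,
$y\in B$. Compact spaces need not be Hausdorff. A lower semicontinuous
function from a non-empty compact space to $(-\infty,+\infty]$ attains
its infimum, by the finite intersection property of its sublevel sets.
We write ``$\min$'' for an attained infimum, possibly $+\infty$.

Let $t_{+}:=\max\{t,0\}$. The function $t\mapsto t_{+}^{2}$ is
nondecreasing and differentiable on $\mathbb{R}$, with derivative
$2t_{+}$.

For non-empty $G\subset Z$, the \emph{Fitzpatrick function} of $G$ and
the convex hull of the restriction of $c$ to $G$ are
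\[
\varphi_{G}(z):=\sup_{g\in G}\bigl(z\cdot g-c(g)\bigr),\qquad
\conv c_{G}(b):=\inf\Bigl\{\sum_{i}\lambda_{i}c(g_{i})\Bigm|
b=\sum_{i}\lambda_{i}g_{i}\Bigr\}.
\]
Here and below, $\sum_{i}\lambda_{i}g_{i}$ denotes a finite convex
combination of points of $G$. The function $\conv c_{G}$ takes values in
$[-\infty,+\infty)$ on $\conv G$ and equals $+\infty$ elsewhere.

The \emph{defect} of $s\in Z$ relative to $z\in Z$ is
\[
d_{z}(s):=-c(s-z)=s\cdot z-c(z)-c(s).
\]
Expanding $c((s-p)+(p-z))$ gives the identity on which the proof rests:
\begin{equation}\label{id}
d_{z}(s)=d_{z}(p)+(s-p)\cdot(z-p)-c(s-p),\qquad s,p,z\in Z.
\end{equation}

For $b\in\conv G$ put
\[
L(s,b):=s\cdot b-\conv c_{G}(b)-c(s)=d_{b}(s)+(c-\conv c_{G})(b).
\]
Thus $L(\cdot,b)$ is $d_{b}$ plus a constant in $(-\infty,+\infty]$.
In terms of defects, the definitions of $\varphi_{G}$ and $\conv c_{G}$
read
\begin{equation}\label{sup}
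(\varphi_{G}-c)(s)=\sup_{g\in G}d_{g}(s),\qquad
L(s,b)=\sup\Bigl\{\sum_{i}\lambda_{i}d_{g_{i}}(s)\Bigm|
b=\sum_{i}\lambda_{i}g_{i}\Bigr\}.
\end{equation}

\section{Analysis of the earlier proof}

The argument in \cite{V} has four stages. It restricts the coupling to
$\lin(G\cup S)$ and passes to a separated quotient. It sets aside the
case in which $\conv c_{G}$ is improper. It checks that $-L$ is
concave--convex and upper semicontinuous in its first variable, and
invokes the minimax theorem \cite[Theorem 2.10.2]{Z}. Finally, it
recovers $\varphi_{G}$ as the conjugate of $\conv c_{G}$.

A minimax theorem for non-Hausdorff spaces would remove the first stage.
The difficulty, however, lies in the cited theorem itself, as the next
remark shows.

\begin{remark}\label{R}
Let $K\subset X$ and $B\subset Y$ be non-empty and convex, with $K$
compact for $\sigma(X,B)$. The sets $S=K\times\{0\}$ and
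$G=\{0\}\times B$ satisfy the hypotheses of Theorem \ref{E} below, and
$c$ vanishes on both. Formula \eqref{mm} becomes
\[
\min_{x\in K}\sup_{y\in B}\langle x,y\rangle
=\sup_{y\in B}\min_{x\in K}\langle x,y\rangle .
\]
So Theorem \ref{E} contains the bilinear minimax theorem, including von
Neumann's theorem on matrix games. A proof that quotes a minimax theorem
must therefore be counted together with a proof of that theorem.
\end{remark}

The usual proofs of the minimax theorem begin, as ours does, with a
finite subcover. They continue either with a two-function lemma and an
induction \cite{K}, or by constructing a convex subset of
$\mathbb{R}^{n}$ and separating it from an orthant (see, for instance,
\cite[Theorem 5.1]{BMN}). Nikaid\^o's method, in the form given in
\cite{C}, avoids separation. It minimizes a double integral over two
compact Euclidean sets for a continuous payoff, and then integrates again
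to use skew-symmetry. That version does not apply here, since $\conv G$
need not be compact and $L$ need be neither continuous nor finite.

In the proof below, the finite subcover is followed by one minimization
over $S$ and one derivative. The weights are explicit and nonnegative by
definition. No function has to be shown convex or concave, and improper
$\conv c_{G}$ needs no separate treatment.

\section{Conditions for monotone extensions by least squares}

\noindent\textbf{Heuristic motivation.}
Suppose for a moment that $-c$ is a squared Euclidean norm, so that
$d_{g}(s)=\|s-g\|^{2}$. Let each point $g$ whose constraint is violated
pull on $s$, with a stiffness equal to the violation. The resultant force
points toward the weighted barycenter $b$ of these points. An equilibrium
in $S$ is then the point of $S$ nearest to $b$. Identity \eqref{id} shows
that this last conclusion needs only $c\le0$ on $S-S$.

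\subsection{Weakly compact targets}

\begin{theorem}[{Voisei \cite[Theorem 8]{V}}]\label{E}
Suppose that $G,S\subset Z$ are non-empty and that $S$ is convex,
dissipative, and compact for $\sigma(Z,G\cup S)$. Then
\begin{equation}\label{mm}
\min_{S}(\varphi_{G}-c)
=\sup_{b\in\conv G}\ \min_{s\in S}
\bigl(s\cdot b-\conv c_{G}(b)-c(s)\bigr),
\end{equation}
and
\begin{equation}\label{eq}
\begin{aligned}
G^{+}\cap S\neq\emptyset
&\ \Leftrightarrow\ \min_{S}(\varphi_{G}-c)\le0\\
&\ \Leftrightarrow\ \forall b\in\conv G,\ \exists s\in S,\
(\conv c_{G}-c)(b)+c(b-s)\ge0 .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Let $b\in\conv G$. By \eqref{id} and dissipativity,
\begin{equation}\label{tan}
d_{b}(s)\ge d_{b}(p)+(s-p)\cdot(b-p),\qquad s,p\in S.
\end{equation}
The right side is continuous in $s$, because $b-p\in\lin(G\cup S)$, and
equality holds at $s=p$. Hence $d_{b}$ is lower semicontinuous on $S$.
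So are $L(\cdot,b)$ and $\varphi_{G}-c=\sup_{g\in G}d_{g}$, and all the
minima in \eqref{mm} exist. Let $m$ be the right side of \eqref{mm}.
By \eqref{sup}, $-\infty<m\le\min_{S}(\varphi_{G}-c)$.

Suppose that $m<\min_{S}(\varphi_{G}-c)$. Then $m$ is finite, and the
open sets $\{s\in S\mid d_{g}(s)>m\}$, $g\in G$, cover $S$. Choose a
finite subcover, given by $g_{1},\dots,g_{n}$, and let $p$ minimize over
$S$ the lower semicontinuous function
\[
Q(s):=\sum_{i=1}^{n}\bigl(d_{g_{i}}(s)-m\bigr)_{+}^{2}.
\]
Put
\[
a_{i}:=\bigl(d_{g_{i}}(p)-m\bigr)_{+},\qquad
a:=\sum_{i}a_{i},\qquad
b:=\sum_{i}\frac{a_{i}}{a}\,g_{i}\in\conv G;
\]
here $a>0$ because the subcover covers $p$. For $s\in S$, the segment
from $p$ to $s$ lies in $S$. Hence, by \eqref{id},
\begin{equation}\label{der}
0\le\frac{d}{dt}\Big|_{t=0}Q\bigl(p+t(s-p)\bigr)
=2\sum_{i}a_{i}\,(s-p)\cdot(g_{i}-p)=2a\,(s-p)\cdot(b-p).
\end{equation}
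By \eqref{tan} and \eqref{der}, $p$ minimizes $d_{b}$ on $S$, and so it
minimizes $L(\cdot,b)$. Since $d_{g_{i}}(p)>m$ whenever $a_{i}>0$,
\eqref{sup} gives
\[
m\ge\min_{s\in S}L(s,b)=L(p,b)
\ge\sum_{i}\frac{a_{i}}{a}\,d_{g_{i}}(p)>m .
\]
This contradiction proves \eqref{mm}.

Finally, $s\in G^{+}$ means $(\varphi_{G}-c)(s)\le0$, and the last
inequality in \eqref{eq} means $L(s,b)\le0$. As the minima are attained,
\eqref{eq} follows from \eqref{mm}.
\end{proof}

The criterion for monotone sets \cite[Theorem 11]{V} follows as in that
paper.

\begin{corollary}
In Theorem \ref{E}, suppose also that $G$ is monotone and that for each
$b\in\conv G$ some $s\in S$ satisfies $c(b-s)\ge0$. Then
$G^{+}\cap S\neq\emptyset$. The second assumption holds whenever the
projection of $G$ on $X$ is contained in that of $S$.
\end{corollary}

\begin{proof}
For $b=\sum_{i}\lambda_{i}g_{i}$ we have
\[
\sum_{i}\lambda_{i}c(g_{i})-c(b)
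=\sum_{i<j}\lambda_{i}\lambda_{j}c(g_{i}-g_{j})\ge0 .
\]
Thus $\conv c_{G}\ge c$, and \eqref{eq} applies. Under the inclusion of
projections, the convex set $S$ contains a point $s$ with the same first
component as $b$, and then $c(b-s)=0$.
\end{proof}

\subsection{Targets compact in an auxiliary topology}

The weak topology served only to make $S$ compact and the defects lower
semicontinuous. In particular, \eqref{der} concerns a function of one
real variable, and needs no relation between the topology of $S$ and its
convex structure.

\begin{theorem}\label{A}
Suppose that $G,S\subset Z$ are non-empty and that $S$ is convex and
dissipative. Let $\beta$ be any topology on $S$ for which $S$ is compact
and $c(g-\cdot)$ is upper semicontinuous for each $g\in G$. Then
\eqref{mm} and \eqref{eq} hold.
\end{theorem}

\begin{proof}
For $b=\sum_{i}\lambda_{i}g_{i}$, the function $d_{b}$ differs from
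$\sum_{i}\lambda_{i}d_{g_{i}}$ by a constant, so it is $\beta$-lower
semicontinuous. The rest of the proof of Theorem \ref{E} is unchanged.
\end{proof}

The existence statement of \cite[Theorem 18]{V} is the implication from
the last condition in \eqref{eq} to the first, for Hausdorff $\beta$.
We also obtain the criterion of \cite[Theorem 13]{V}, where $K$ is assumed
compact for the finer topology $\sigma(X,B\cup\{\omega\})$.

\begin{corollary}
Let $G\subset Z$ be non-empty, let $B$ be its projection on $Y$, and let
$\omega\in Y$. Suppose that $K\subset X$ is non-empty, convex, and
compact for $\sigma(X,B-\omega)$. Then $G^{+}$ meets $K\times\{\omega\}$
if and only if
\[
\forall(x,y)\in Z,\quad
\conv c_{G}(x,y)\ge\inf_{\kappa\in K}\langle\kappa,y-\omega\rangle
+\langle x,\omega\rangle .
\]
\end{corollary}

\begin{proof}
Give the convex dissipative set $S=K\times\{\omega\}$ the topology of
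$K$. For $g=(u,v)\in G$, the function
$c(g-(\kappa,\omega))=\langle u-\kappa,v-\omega\rangle$ is continuous in
$\kappa$, so Theorem \ref{A} applies. For $(x,y)\in\conv G$,
\[
L\bigl((\kappa,\omega),(x,y)\bigr)
=\langle\kappa,y-\omega\rangle+\langle x,\omega\rangle
-\conv c_{G}(x,y).
\]
Outside $\conv G$ the stated inequality is automatic. Hence the stated
condition says that the right side of \eqref{mm} is at most $0$.
\end{proof}

\section{Targets that are not dissipative}

The construction of $p$ and $b$, and inequality \eqref{der}, use only
compactness, semicontinuity, and the convexity of $S$. They remain
available when the functions $L(\cdot,b)$ are not convex.

\begin{proposition}\label{D}
Keep the hypotheses of Theorem \ref{A} other than dissipativity. Let $m$
be the right side of \eqref{mm}, and let
$\delta:=\sup_{s,p\in S}c(s-p)\in[0,+\infty]$. Then
\[
m\le\min_{S}(\varphi_{G}-c)\le m+\delta .
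\]
\end{proposition}

\begin{proof}
As before, the minima exist and $-\infty<m\le\min_{S}(\varphi_{G}-c)$.
If the upper bound fails, then $m+\delta$ is finite. Construct $p$ and
$b$ as in the proof of Theorem \ref{E}, with $m+\delta$ in place of $m$.
Then $L(p,b)>m+\delta$ and \eqref{der} holds. By \eqref{id},
$L(s,b)\ge L(p,b)-\delta$ for every $s\in S$. Thus
$m\ge L(p,b)-\delta>m$, a contradiction.
\end{proof}

\begin{example}
Some error term is necessary. Let $X=Y=\mathbb{R}$ with the usual
product, and take $S=\{(t,t)\mid0\le t\le1\}$ and $G=\{(0,0),(1,1)\}$,
so that $\delta=1$. For $t,\lambda\in[0,1]$,
\[
(\varphi_{G}-c)(t,t)=-\min\{t^{2},(1-t)^{2}\},\qquad
L\bigl((t,t),(\lambda,\lambda)\bigr)=2t\lambda-\lambda-t^{2}.
\]
Therefore $\min_{S}(\varphi_{G}-c)=-\tfrac14$, whereas
$m=\max_{0\le\lambda\le1}\min\{-\lambda,\lambda-1\}=-\tfrac12$.
\end{example}

\end{document}
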